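# OPTIMAL MULTILAYER WALLS UNDER PERIODIC TEMPERATURE ACTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We study the problem of arranging materials in a plane wall so that it transmits as little as possible of an oscillating outside temperature. Arbitrary mixtures are admitted. For given amounts of finitely many materials, with positive resistivities and heat capacities in distinct ratios, an optimal wall exists for any spectrum of the oscillation, and every optimal wall has finitely many pure layers. For one frequency and two materials, the greatest attenuation rate is attained by a periodic wall with at most one layer of each material per period. For one frequency ω and prescribed total resistance R and capacity C, every optimal wall is a symmetric alternation of pure resistances and pure capacities, whose sizes obey an integrable recurrence. Its decrement factor has the exact order $\sqrt\sigma\,e^{-\kappa\sqrt\sigma}$ as $\sigma=\omega RC\to\infty$, where $\kappa\approx0.7646$.*

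**1. Problem statement.** A wall occupies the interval $T=[0,L]$ and is made of $m\ge2$ materials with thermal resistivities $r_j\ge0$ and volumetric heat capacities $c_j\ge0$. Throughout, the vectors $(r_j,c_j)$ are nonzero and pairwise nonproportional. (Proportional materials differ only by a rescaling of thickness.) The materials are called *real* if all $r_j,c_j$ are positive.

The control $u(t)$ is a measurable vector of volume fractions: $u_j\ge0$, $\sum u_j=1$. Put $r=\sum u_jr_j$ and $c=\sum u_jc_j$. A control is *layered* if $T$ splits into finitely many intervals, each filled with one material.

Let the outside temperature oscillate with frequency $\omega>0$ and unit amplitude. The complex amplitudes $x_1$ of temperature and $x_2$ of heat flux satisfy

$$\dot x=A(u)x,\qquad A(u)=\sum u_jA_j,\qquad A_j=\begin{pmatrix}0&r_j\\ i\omega c_j&0\end{pmatrix},\tag{1.1}$$

$$x_1(0)-\rho_0x_2(0)=0,\qquad x_1(L)+\rho_1x_2(L)=1,\tag{1.2}$$

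where $\rho_0,\rho_1\ge0$ are surface resistances. We write the transmitted flux $x_2(0)$ as $1/W(u,\omega)$. The amounts of the materials are given:

$$\int_Tu_j\,dt=L_j>0,\qquad \sum L_j=L.\tag{1.3}$$

We minimize the mean square of the transmitted flux,

$$J(u)=\int|W(u,\omega)|^{-2}\,d\nu(\omega),\tag{1.4}$$

where the power spectrum $\nu$ is a nonzero finite positive measure on $(0,\infty)$.

Optimization of layered walls under cyclic temperature goes back at least to Babe, Kanibolotskii and Urzhumtsev [2]. It is the application that motivates Jabrailov's maximum principle for boundary value problems [1]. The sufficient condition in [1] does not cover it, because in (1.1) the control multiplies the state. Nor does the maximum principle show that a best layered wall exists, since minimizing sequences might develop finer and finer layers.

Ciampi, Leccese and Tuoni [3] identified the advantages of the symmetric wall with its mass between two insulating layers. Symmetric alternations of pure resistances and capacities have also been put forward as optimal in the engineering literature (see [4]). We know of no proof of global optimality among all walls at all frequencies.

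For switched systems in $\mathbb C^2$, it follows from Bochi and Morris [5] that the greatest growth rate is attained by some periodic measurable control. This neither excludes mixtures nor bounds the number of switchings. For systems on $SL_2(\mathbb R)$ the rate was computed by Agrachev and Motta [6].

We prove three results.

* For real materials and any $\nu$, optimal controls exist and are layered. For one large frequency the number of layers has exact order $\sqrt\omega$ (Theorem 1).
* For one frequency and unrestricted amounts, the best attenuation rate is attained by a periodic, mirror symmetric layered wall. For two materials, two layers per period suffice (Theorem 2).
* For one frequency and given total resistance and capacity, the problem reduces to an explicit recurrence, and the least transmission is found up to a constant factor (Theorem 3).

Below, $K$ denotes positive constants that may change from line to line.

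**2. Increment formula of second order.** From now on $x$ is the solution of (1.1) with $x(0)=(\rho_0,1)$, and $y$ solves the conjugate system

$$\dot y=-A(u)y,\qquad y(L)=(\rho_1,1).$$

The matrices $A_j$ are symmetric for the bilinear form $\langle x,y\rangle=x_1y_2+x_2y_1$. Hence $\langle x,y\rangle$ is constant, and it equals $x_1(L)+\rho_1x_2(L)=W$.

Let $\Pi$ be the quadrant $\operatorname{Re}z\ge0$, $\operatorname{Im}z\le0$. Call a vector $x$ *passive* if $x_1\bar x_2\in\Pi$. We have

$$\frac d{dt}(x_1\bar x_2)=r|x_2|^2-i\omega c|x_1|^2,\tag{2.1}$$

and the same identity with the opposite sign holds for $y$. So $x(t)$ and $y(t)$ are passive. Differentiating squared moduli, we see that $|x_1|,|x_2|$ are nondecreasing and $|y_1|,|y_2|$ are nonincreasing. Also $|W|\ge|x_1(L)|$, which is positive when $\int r\,dt>0$. In that case (1.1), (1.2) has the unique solution $x/W$.

The rest of this section uses only that $x(0),y(L)$ are passive and $W\ne0$. Put

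$$\alpha=\frac{x_2y_2}W,\qquad\beta=\frac{i\omega x_1y_1}W,\qquad\zeta=\frac{x_2y_1-x_1y_2}W,\qquad p=\operatorname{Im}\alpha,\quad q=\operatorname{Im}\beta .$$

Direct calculation gives

$$\dot\alpha=-i\omega c\zeta,\qquad\dot\beta=i\omega r\zeta,\qquad\dot\zeta=2(c\beta-r\alpha),\qquad\zeta^2+\frac{4\alpha\beta}{i\omega}=1,\tag{2.2}$$

$$|W|^2\alpha=|y_2|^2\bar x_1x_2+|x_2|^2\bar y_1y_2,\qquad|W|^2\beta=i\omega\left(|y_1|^2x_1\bar x_2+|x_1|^2y_1\bar y_2\right).\tag{2.3}$$

Thus $\alpha$ and $\beta$ lie in the closed first quadrant. Moreover $|\zeta|\le1$, because $\operatorname{Re}(\bar x_1x_2\,y_1\bar y_2)\ge0$.

Replace $A(u)$ by $A(u)+\varepsilon\varphi(t)A_j$, where $\varphi$ is real and bounded. Set

$$g_j=r_j\alpha+c_j\beta,\qquad f=\frac{r_jx_2^2-i\omega c_jx_1^2}W,\qquad h=\frac{i\omega c_jy_1^2-r_jy_2^2}W .$$

Write the perturbed solution as $a_1x+a_2\,(y_1,-y_2)$. Then

$$\dot a_1=\varepsilon\varphi(g_ja_1+ha_2),\qquad\dot a_2=\varepsilon\varphi(fa_1-g_ja_2),\qquad a(0)=(1,0),$$

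and $W_\varepsilon=a_1(L)W$. Therefore

$$\log\frac{W_\varepsilon}W=\varepsilon G+\varepsilon^2Q+O(\varepsilon^3),\qquad G=\int\varphi g_j\,dt,\qquad Q=\iint_{t<s}\varphi(t)\varphi(s)f(t)h(s)\,dt\,ds.\tag{2.4}$$

Let $\varphi$ be a difference of two probability densities that concentrate at points $t_1<t_2$. In the limit,

$$G=g_j(t_1)-g_j(t_2),\qquad 2Q=\big(f(t_2)-f(t_1)\big)h(t_2)-f(t_1)\big(h(t_2)-h(t_1)\big).$$

With $D=r_jc-c_jr$ we have

$$\dot g_j=-i\omega D\zeta,\qquad\dot f=2i\omega Dx_1x_2/W,\qquad\dot h=2i\omega Dy_1y_2/W.$$

Consequently $|G|\le\omega\int_{t_1}^{t_2}|D|\,dt$ and

$$Q=i\omega\int_{t_1}^{t_2}D(t)\,\frac{(x_1x_2)(t)\,h(t_2)-f(t_1)\,(y_1y_2)(t)}W\,dt.$$

If $h(t_2),f(t_1)$ are replaced by $h(t),f(t)$, the fraction becomes $c_j\beta-r_j\alpha$. By the monotonicity of $|x_1x_2|$ and $|y_1y_2|$, this replacement changes the fraction by at most

$$K\omega(t_2-t_1)\,\frac{|x_1x_2y_1y_2|(t)}{|W|^2}=K\omega(t_2-t_1)\frac{|1-\zeta^2|}4\le K\omega(t_2-t_1).$$

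Finally, $|\dot\alpha|+|\dot\beta|\le K\omega$. So for any points $t_1<t_2$ and $t^*$ of an interval $I$,

$$\left|\operatorname{Re}Q-(\operatorname{Re}G)^2-\omega\big(r_jp(t^*)-c_jq(t^*)\big)\int_{t_1}^{t_2}D\,dt\right|\le K\omega^2|I|\int_{t_1}^{t_2}|D|\,dt,\tag{2.5}$$

where $K$ depends only on the materials. This formula plays the role of Kelley's test for singular controls [7], and it holds for an arbitrary measurable control.

**3. Existence of an optimal layered wall.** Let the materials be real. We first show that, uniformly in $u$, for $L\sqrt\omega\ge2$,

$$|\alpha|+|\beta|\le K\sqrt\omega,\qquad p+q\ge\sqrt\omega/K,\qquad|W|\ge\frac{e^{L\sqrt\omega/K}}{K\sqrt\omega}.\tag{3.1}$$

Put $X=\sqrt\omega\,x_1/x_2$ and $Y=\sqrt\omega\,y_1/y_2$. The substitution $t\to\sqrt\omega\,t$, $x_2\to x_2/\sqrt\omega$ reduces (1.1) to $\omega=1$. On an interval of unit length, (2.1) then carries every passive unit vector to a vector with $x_1\bar x_2\in\operatorname{int}\Pi$.

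The controls form a weak\* compact set, and solutions depend continuously on them. Hence $X(t)$ lies in a fixed compact subset of $\operatorname{int}\Pi$ for $t\ge\omega^{-1/2}$. The same holds for $Y(t)$ when $t\le L-\omega^{-1/2}$. Every $t$ satisfies one of these two conditions, and

$$\alpha=\frac{\sqrt\omega}{X+Y},\qquad\beta=\frac{i\sqrt\omega}{X^{-1}+Y^{-1}}.$$

Compactness of $\Pi\cup\{\infty\}$ now gives the first two estimates. The third follows from $\frac d{dt}\log|x_2|=-c\sqrt\omega\operatorname{Im}X$ and $|W|\ge|x_1(L)|$.

For bounded $\omega$, the quantities $x,y,1/W$ are bounded by compactness. For $t<s$, monotonicity gives

$$|f(t)h(s)|\le K\big(|\alpha(t)|^2+|\beta(t)|^2+\omega\big)\le K(1+\omega).$$

Since $|W|^{-2}$ decays faster than any power of $\omega$, the limits and the two differentiations in $\varepsilon$ used below may be taken under the integral (1.4). In particular $J$ is weak\* continuous, so an optimal control $u$ exists.

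Let $S_j$ be the support of the measure $u_j\,dt$. Let $\varphi$ be the product of $u_j$ and a bounded function, with $\int\varphi\,dt=0$. For small $|\varepsilon|$, the change of variable $d\tilde t=(1+\varepsilon\varphi)dt$ turns the perturbation of Section 2 into an admissible control satisfying (1.3). The coefficient of $\varepsilon^2$ in $J$ must be nonnegative, so

$$\int\big(\operatorname{Re}Q-(\operatorname{Re}G)^2\big)|W|^{-2}d\nu\le0 .$$

Define

$$\hat p(t)=\int\frac{\omega p}{|W|^2}d\nu,\qquad\hat q(t)=\int\frac{\omega q}{|W|^2}d\nu,\qquad B=\int\frac{\omega^2}{|W|^2}d\nu,\qquad\delta=\min_T(\hat p+\hat q).$$

By (2.1) and (2.3), $\delta>0$. Concentrate $\varphi$ at $t_1<t_2$ in $S_j\cap I$. Then (2.5) yields

$$\big(r_j\hat p(t^*)-c_j\hat q(t^*)\big)\int_{t_1}^{t_2}D\,dt\le KB|I|\int_{t_1}^{t_2}|D|\,dt.\tag{3.2}$$

Suppose at least two materials occur on an open interval $I$. The numbers $s_j=r_j/(r_j+c_j)$ are distinct, and

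$$r_j\hat p-c_j\hat q=(r_j+c_j)\big(s_j(\hat p+\hat q)-\hat q\big).$$

So, among the materials occurring on $I$, one of two cases holds at $t^*$.

* The material with the largest $s_j$ has $r_j\hat p-c_j\hat q\ge\delta/K$. For this material $D\ge0$ a.e. on $I$.
* The material with the smallest $s_j$ has $r_j\hat p-c_j\hat q\le-\delta/K$. For this material $D\le0$ a.e. on $I$.

In either case, almost everywhere on $I$, the equality $D=0$ holds only where $u_j=1$.

Let $|I|\le\delta/(KB)$ with $K$ sufficiently large. Then (3.2) forces $D=0$ a.e. between any two points of $S_j\cap I$. Thus material $j$ occupies a single pure layer in $I$. Removing that layer leaves at most two intervals, each with fewer materials. By induction,

$$\text{an interval of length at most }\delta/(KB)\text{ consists of at most }2^m-1\text{ layers.}\tag{3.3}$$

*Remark.* For one frequency, (3.1) is not needed in the proof of (3.3). So, for materials that need not be real, a control is layered whenever it maximizes $|W|$ for its own amounts, $x(0)$ and $y(L)$ are passive, $W\neq0$, and $p+q>0$ on $T$.

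Now let $\nu$ be concentrated at one large frequency, and let $N$ be the number of layers. By (3.1), $\delta/B\ge1/(K\sqrt\omega)$. Hence $N\le K\sqrt\omega$.

For the lower bound, note that in a layer of material $j$ the norm $(\omega c_j|x_1|^2+r_j|x_2|^2)^{1/2}$ has logarithmic derivative at most $\sqrt{\omega r_jc_j/2}$. These norms are equivalent uniformly in $\omega$. Therefore

$$\log|W|\le\sqrt{\omega/2}\,\sum L_j\sqrt{r_jc_j}+KN+K\log\omega .$$

Compare this with the constant control $u_j=L_j/L$. Put $R=\sum L_jr_j$, $C=\sum L_jc_j$, $\Gamma=\sqrt{i\omega RC}$ and $Z=R/\Gamma$. For that control

$$2ZW=e^{\Gamma}(Z+\rho_0)(Z+\rho_1)-e^{-\Gamma}(Z-\rho_0)(Z-\rho_1),$$

so $|W|\ge|Z|\sinh\sqrt{\omega RC/2}$. The Cauchy–Schwarz inequality $\sum L_j\sqrt{r_jc_j}<\sqrt{RC}$ is strict. It follows that $N\ge\sqrt\omega/K$ for large $\omega$. This establishes our first result.

**Theorem 1.** *For real materials and any spectrum $\nu$, problem (1.1)–(1.4) has a solution, and every solution is layered. If $\nu$ is concentrated at one frequency $\omega\ge K$, the number $N$ of layers of any solution satisfies*

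$$\sqrt\omega/K\le N\le K\sqrt\omega ,$$

*where $K$ depends only on the materials, their amounts and $\rho_0,\rho_1$.*

**4. Optimal thick walls.** Fix $\omega$ and drop condition (1.3). The materials need not be real. Let $\mathcal M_L$ be the compact set of transfer matrices $\Phi$ of (1.1) over the length $L$. The function $\max_{\mathcal M_L}\|\Phi\|$ is submultiplicative, so the best attenuation rate

$$\Lambda=\lim_{L\to\infty}\frac1L\log\max_{\Phi\in\mathcal M_L}\|\Phi\|$$

exists, and $\max_{\mathcal M_L}\|\Phi\|\ge e^{\Lambda L}$ in every operator norm. A constant mixture of all the materials shows that $\Lambda>0$.

We use Barabanov's extremal norm [8], made self-dual by an averaging in the manner of Asplund [9]. The reflection step is modelled on reflection positivity [10], and the final step on the non-crossing principle of Aubry–Mather theory.

*A self-dual norm.* Put $N(x)=\sup e^{-\Lambda L}|\Phi x|$, the supremum being over $L\ge0$ and $\Phi\in\mathcal M_L$. The vectors with $N(x)<\infty$ form a subspace invariant under all $A_j$.

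This subspace is not a line, because an eigenvector of $A_j$ satisfies $r_jx_2^2=i\omega c_jx_1^2$ and so determines the ratio $r_j:c_j$. Suppose it is zero. By compactness, finitely many matrices $e^{-\Lambda L}\Phi$ then suffice to double the length of every unit vector. Iterating them contradicts the definition of $\Lambda$. Thus $N$ is a norm, and it is *extremal*: $N(\Phi x)\le e^{\Lambda L}N(x)$.

The adjoint $\check\Phi$ of $\Phi$ for the form $\langle\cdot,\cdot\rangle$ is the transfer matrix of the reversed wall. Hence the dual norm $N^*(y)=\max_{N(x)\le1}|\langle x,y\rangle|$ is also extremal. Multiply $N$ by a constant so that $N\ge N^*$, and put

$$N_1=\big((N^2+N^{*2})/2\big)^{1/2}.$$

This norm is extremal, and

$$|\langle x,y\rangle|\le\tfrac12\big(N(x)N^*(y)+N^*(x)N(y)\big)\le N_1(x)N_1(y).$$

So $N^*\le N_1^*\le N_1\le N$. Iteration gives a decreasing sequence of norms. Its limit $\|\cdot\|$ is fixed by the averaging, and is therefore an extremal norm equal to its own dual. In particular $|\langle x,y\rangle|\le\|x\|\,\|y\|$, and every wall satisfies

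$$|W|\le Ke^{\Lambda L}.\tag{4.1}$$

*Extremal processes.* An *extremal process* consists of a control on $\mathbb R$ and solutions $x,y$ of the direct and conjugate systems such that

$$\langle x,y\rangle=1,\qquad\|x(t)\|=e^{\Lambda t},\qquad\|y(t)\|=e^{-\Lambda t}.$$

On $[-L,L]$ such a triple is obtained from a matrix in $\mathcal M_{2L}$ of norm $e^{2\Lambda L}$, a vector at which this norm is attained, and a supporting functional of its image. A weak\* limit gives one on $\mathbb R$.

The set of extremal processes is compact. It is invariant under shifts, with $x,y$ rescaled. It is also invariant under the reversal $(u,x,y)(t)\mapsto(u,y,x)(-t)$, which changes the sign of $\zeta$.

Since $x\to0$ at $-\infty$, we can integrate (2.1) from $-\infty$. Both resulting integrals are positive, since the vanishing of either would force $x\equiv0$. The same holds for $y$. By (2.3), $\alpha$ and $\beta$ lie in the open first quadrant. They are bounded because $\|x\|\,\|y\|=1$.

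On each bounded interval $[t_0,t_1]$ the control maximizes $|\langle\Phi x(t_0),y(t_1)\rangle|$. By the Remark, it is layered there.

Further, $|\langle e^{\varepsilon A_j}x(t),y(t)\rangle|\le e^{\Lambda\varepsilon}$ for $\varepsilon\ge0$. This also holds for small $\varepsilon<0$ if $t$ lies inside a layer of material $j$. We obtain the maximum principle

$$\operatorname{Re}g_j\le\Lambda,\quad\text{with equality on the layers of material }j.\tag{4.2}$$

Write $\zeta=\xi+i\eta$. Self-duality gives $|1-\zeta^2|=|\langle x,x\rangle\langle y,y\rangle|\le1$. Hence

$$|\eta|\le|\xi|.\tag{4.3}$$

Let $\Delta$ denote the increment between two points $t<t'$. Expanding the product below and using the last identity in (2.2), we find

$$\left|1-\frac{(\Delta\zeta)^2}4-\frac{\Delta\alpha\,\Delta\beta}{i\omega}\right|=\big|\langle x(t),y(t')\rangle\langle x(t'),y(t)\rangle\big|\le1.\tag{4.4}$$

*Reflection.* We claim that some extremal process has points $t_0<t_1$ with $\zeta(t_0)=\zeta(t_1)=0$ such that either $[t_0,t_1]$ lies in one layer, or $\xi>0$ on $(t_0,t_1)$.

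If the set $\{\xi\ne0\}$ has a bounded component, this follows from (4.3) and reversal. Otherwise $\xi$ does not change sign on some right half-line. The function $q-p$ is bounded and has derivative $\omega(r+c)\xi$, so $\xi$ is integrable there. Being Lipschitz, it tends to zero. By (4.3), a limit of shifts has $\zeta\equiv0$, and we take $[t_0,t_1]$ inside one of its layers. The claim is proved.

The equality $\zeta(t_k)=0$ means that $y(t_k)=\lambda_kx(t_k)$, where $|\lambda_k|=e^{-2\Lambda t_k}$. Let $\Phi$ be the transfer matrix of $[t_0,t_1]$. Then $\check\Phi y(t_1)=y(t_0)$, and so

$$\check\Phi\Phi\,x(t_0)=(\lambda_0/\lambda_1)\,x(t_0),\qquad|\lambda_0/\lambda_1|=e^{2\Lambda(t_1-t_0)}.$$

Let $u^*$ be the periodic control whose period is this segment followed by its mirror image. Its monodromy matrix has determinant one. The vector $(\rho_0,1)$ is not its contracting eigenvector, because $|x_2|$ does not decrease. The expanding eigenvector $x(t_0)$ has a nonzero first component. Since $|x_1|$ is nondecreasing, for large $L$ we get

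$$|W(u^*)|\ge|x_1(L)|\ge e^{\Lambda L}/K.\tag{4.5}$$

*Two materials.* Let $m=2$ and $r_1/c_1>r_2/c_2$, the value $\infty$ being allowed. Suppose $\xi>0$ on $(t_0,t_1)$. We show that this segment has exactly one interface.

Put $S(z)=\operatorname{Re}z+\operatorname{Im}z$, $v=S(\zeta)$ and $\theta=S(\beta)/S(\alpha)\in(0,\infty)$. By (4.3), $v\ge0$ and $\xi-\eta\ge0$. Equations (2.2) give

$$\dot\theta=\omega(\xi-\eta)\frac{rS(\alpha)+cS(\beta)}{S(\alpha)^2}\ge0,\qquad\dot v=2S(\alpha)(c\theta-r).$$

As $v$ vanishes at both ends, $\dot v(t_0+)\ge0\ge\dot v(t_1-)$. Since $\theta$ is nondecreasing, this implies $r_2/c_2\le\theta\le r_1/c_1$ on the whole segment. Thus $v$ is nondecreasing in material 2 and nonincreasing in material 1.

The monotonicity is strict. Suppose $v$ were constant on part of a layer of material $j$. There $\theta=r_j/c_j$, so $r_jc_j>0$ and $\xi=\eta$. Then $\zeta$ would be a nonzero constant, contrary to $\ddot\zeta=4i\omega r_jc_j\zeta$. In particular, the segment starts with material 2 and ends with material 1.

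Let $t_0=\tau_0<\dots<\tau_{M+1}=t_1$ be the ends of its layers, and put $d_k=|v(\tau_{k+1})-v(\tau_k)|$. Suppose $M\ge2$. Since $v\ge0$, we have $d_0\ge d_1$ and $d_M\ge d_{M-1}$. So some $k$ with $1\le k\le M-1$ satisfies $d_k\le d_{k-1}$ and $d_k\le d_{k+1}$.

The two layers adjacent to $[\tau_k,\tau_{k+1}]$ consist of the same material. On each of them $\psi=\operatorname{Re}(g_1-g_2)$ is a continuous function of $v$, defined at least between $v(\tau_k)$ and $v(\tau_{k+1})$. By (4.2), these two functions are both nonnegative or both nonpositive. The first vanishes at $v(\tau_k)$ and the second at $v(\tau_{k+1})$. Their graphs therefore meet, and there are $t\le\tau_k$ and $t'\ge\tau_{k+1}$ with $\Delta v=\Delta\psi=0$.

By (4.2), $\psi$ determines $\operatorname{Re}g_1$ and $\operatorname{Re}g_2$, and hence $\operatorname{Re}\alpha$ and $\operatorname{Re}\beta$. Thus

$$\Delta\alpha=i\Delta p,\qquad\Delta\beta=i\Delta q,\qquad\Delta\zeta=(1-i)\Delta\xi.$$

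Since $d_k>0$, we have $(t,t')\ne(\tau_k,\tau_{k+1})$, so $[t,t']$ contains both materials. Consequently

$$\Delta p=-\omega\int_t^{t'}c\xi\,ds<0,\qquad\Delta q=\omega\int_t^{t'}r\xi\,ds>0.$$

The left side of (4.4) then equals

$$\left|1+i\left(\frac{(\Delta\xi)^2}2-\frac{\Delta p\,\Delta q}\omega\right)\right|>1.$$

This contradiction shows that $M=1$. Under reflection equal materials merge, so the period of $u^*$ has two layers. Together with (4.1) and (4.5), this gives the next theorem.

**Theorem 2.** *Fix a frequency and leave the amounts of the materials free. Every wall of thickness $L$ satisfies $|W|\le Ke^{\Lambda L}$. There is a periodic, mirror symmetric layered control with $|W|\ge e^{\Lambda L}/K$ for all large $L$. For two materials its period can be chosen to contain at most one layer of each, and*

$$\Lambda=\max_{a,b\ge0,\ a+b>0}\frac{\log\operatorname{spr}\big(e^{aA_1}e^{bA_2}\big)}{a+b},\tag{4.6}$$

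*where* spr *denotes the spectral radius.*

**5. Walls with prescribed resistance and capacity.** We now admit all integrable coefficients $r,c\ge0$ with $\int r\,dt=R>0$ and $\int c\,dt=C>0$, at one frequency. Surface resistances are counted in $R$, so $\rho_0=\rho_1=0$. In the variable $\int(r+c)\,dt$, every such wall is a control for the two materials $(1,0)$ and $(0,1)$, taken in the amounts $R$ and $C$.

The *decrement factor* $R/|W|$ is the ratio of the transmitted flux amplitude to the steady flux. It is unchanged by the substitutions $(r,c)\to(\lambda r,c/\lambda)$ and $(c,\omega)\to(\omega c,1)$. Its minimum $F(\sigma)$ exists by compactness and depends only on $\sigma=\omega RC$. We take $\omega=1$.

*The least transmission.* The matrix $e^{aA_1}e^{bA_2}$ has determinant one and trace $2+iab$. So the maximum in (4.6) has $a=b=\ell$. The logarithm $\gamma(\ell)$ of the spectral radius satisfies $\ell^2=2\sinh\gamma\tanh\gamma$. Hence $\Lambda=\kappa/2$, where

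$$\kappa^2=\max_{\ell>0}\frac{\gamma(\ell)^2}{\ell^2}=\max_{\gamma>0}\frac{\gamma^2\cosh\gamma}{2\sinh^2\gamma}.\tag{5.1}$$

With $w=2\gamma$, the derivative of the last function has the sign of

$$4\sinh w-w(\cosh w+3)=\sum_{k\ge1}\frac{3-2k}{(2k+1)!}\,w^{2k+1}.$$

Only the first coefficient is positive, so the maximizer $\ell_*$ is unique. Numerically, $\kappa\approx0.7646$ and $\ell_*\approx2.10$.

Normalize $R=C=\sqrt\sigma$. Inequality (4.1) bounds $|W|$ from above. For the opposite bound, use as many full periods of $u^*$ as possible. Put the remaining material at the outer face, which does not decrease $|W|=|x_1(L)|$. Then (4.5) gives

$$K^{-1}\sqrt\sigma\,e^{-\kappa\sqrt\sigma}\le F(\sigma)\le K\sqrt\sigma\,e^{-\kappa\sqrt\sigma},\qquad\sigma\ge1.\tag{5.2}$$

*The recurrence.* Consider an optimal wall for any $\sigma>0$. The wall with layers $R/2,\,C,\,R/2$ has $W=R(1+i\sigma/4)$, so the optimal one has $|W|>R$.

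If $p(t)=0$ at some point, then (2.1) and (2.3) give $cx_1=0$ a.e. to its left and $cy_1=0$ a.e. to its right. This would imply $W=R$. Hence $p>0$, and the wall is layered by the Remark.

By the first order term of (2.4), $\operatorname{Re}\alpha$ has one value $H_1$ on all resistive layers, and $\operatorname{Re}\beta$ has one value $H_2$ on all capacitive layers. Some capacitive layer is interior, since $W\ne R$. So (2.3) gives $H_1,H_2>0$. As $\beta=0$ at both faces, the two outer layers are resistive.

The substitution $(r,c)\to(\lambda r,c/\lambda)$ replaces $(\alpha,\beta)$ by $(\alpha/\lambda,\lambda\beta)$. We now use it to arrange that $H_1=H_2=H$.

Number the layers $k=0,\dots,2n$, and let $\ell_k$ be their thicknesses. In layer $k$, the function $\alpha$ (for even $k$) or $\beta$ (for odd $k$) has a constant value $G_k=H+ip_k$. Put $G_{-1}=G_{2n+1}=0$. Let $\zeta_k$ be the value of $(-1)^k\zeta$ at the left end of layer $k$, and let $\zeta_{2n+1}=-\zeta(L)$. Then $\zeta_0=\zeta_{2n+1}=1$. Since $\zeta$ is affine in each layer, (2.2) becomes

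$$\zeta_k+\zeta_{k+1}=2\ell_kG_k,\qquad G_{k+1}-G_{k-1}=\tfrac i2\ell_k(\zeta_k-\zeta_{k+1}),\qquad\zeta_k^2-4iG_{k-1}G_k=1.\tag{5.3}$$

The real part of the second equation shows that $\zeta_1,\dots,\zeta_{2n}$ have a common imaginary part $s$. It also gives $\ell_0s=\ell_{2n}s=2H$. Put

$$b=\ell_0=\ell_{2n},\qquad z_0=z_{2n}=\tfrac12,\qquad z_k=b/\ell_k\quad(0<k<2n).$$

The imaginary parts of the first and third equations give

$$p_k=\frac{sz_k}b\quad(0\le k\le 2n),\qquad\operatorname{Re}\zeta_k=s\left(\frac{b^2}2-\frac{2z_{k-1}z_k}{b^2}\right)\quad(1\le k\le2n).$$

Substituting into the real part of the first equation, we obtain

$$z_{k-1}+z_{k+1}=\mu\,\frac{z_k-1}{z_k^2},\qquad\mu=\frac{b^4}2,\qquad0<k<2n.\tag{5.4}$$

In particular, $z_k>1$ for these $k$. For $k=0$ and $k=2n$, the first equation of (5.3) gives $\operatorname{Re}\zeta_1=\operatorname{Re}\zeta_{2n}$, that is, $z_1=z_{2n-1}$. By (5.4), $z_k=z_{2n-k}$ for all $k$.

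*Ordering of the layers.* Recurrence (5.4) belongs to the integrable family of Quispel, Roberts and Thompson [11]. The function

$$P(z,z')=z^2z'^2/\mu-zz'+z+z'$$

takes one value $E$ on all consecutive pairs. Indeed, the sum of the roots of the quadratic $P(z_k,\cdot)-E$ is the right side of (5.4). For

$$\chi(z)=P(z,z)-E=z^4/\mu-z^2+2z-E$$

and $0<k<2n$, it follows that

$$\chi(z_k)=\frac{z_k^2}\mu(z_k-z_{k-1})(z_k-z_{k+1}),\qquad\chi'(z_k)=\frac{2z_k^2}\mu(2z_k-z_{k-1}-z_{k+1}).\tag{5.5}$$

Suppose $z_{k-1}\ge z_k$ and $z_{k+1}\ge z_k$. Then $\chi(z_k)\ge0\ge\chi'(z_k)$, while $\chi'(1)>0$. The largest zero $a$ of $\chi'$ in $(1,z_k]$ therefore satisfies $P(a,a)\ge E$. From $\chi'(a)=0$ we get the identity

$$P(z,z')-P(a,a)=\frac{(zz'-a^2)^2}\mu-\frac{(z-a)(z'-a)}a .$$

Some consecutive pair satisfies $z_{l-1}<a\le z_l$. For this pair the right side is positive, so $E>P(a,a)$, a contradiction. The sequence thus has no interior local minimum. By symmetry, $z_0<z_1<\dots<z_n$.

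*The number of layers.* For $1\le k\le n-2$, the left side of (5.4) increases from $k$ to $k+1$. The function $(z-1)/z^2$ decreases for $z\ge2$, so $z_k<2$ for these $k$. Hence all layers, except possibly the three central ones, are thicker than $b/2$. For $n\ge2$ we also have $\mu/4\ge z_1+z_3>2$, so $b>2$. Therefore

$$\sqrt\sigma>(n-2)b/2\ge n-2\qquad(n\ge2).\tag{5.6}$$

Let $\sigma\to\infty$. A layer of thickness $\ell$ has a transfer matrix of Euclidean norm at most $1+\ell$. In the normalization $R=1$ this gives $1/F(\sigma)\le(1+\sigma)^{2n+1}$, so $n\to\infty$ by (5.2). In the present normalization $R>1$, and (5.2) and (5.6) give

$$\kappa\sqrt\sigma-O(\log\sigma)\le\log|W|\le(2n+1)\log(1+b)\le K\sqrt\sigma\,\frac{\log(1+b)}b .$$

Hence $b$ is bounded. Pass to a subsequence along which $b$ and $E=P(\frac12,z_1)$ converge.

The numbers $z_1,\dots,z_{n-2}$ increase within $(1,2)$. So $z_{k+1}-z_{k-1}\le n^{-1/2}$ for all but $O(\sqrt n)$ of these indices. By (5.5), the corresponding $z_k$ tend uniformly to the set of positive multiple roots of the limiting quartic. There is at most one such root, because the four roots have sum zero.

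Thus all but $o(n)$ layers have thickness $\ell+o(1)$ for a single $\ell>0$, and all thicknesses are bounded. It follows that $\sqrt\sigma=n\ell+o(n)$. Estimating the product of transfer matrices in an eigenbasis of $e^{\ell A_1}e^{\ell A_2}$, we get $\log|W|\le n\gamma(\ell)+o(n)$. So $\gamma(\ell)\ge\kappa\ell$, which forces $\ell=\ell_*$. We arrive at the last result.

**Theorem 3.** *Fix a frequency $\omega$, a total resistance $R>0$ and a total capacity $C>0$. Put $\sigma=\omega RC$, and admit arbitrary integrable coefficients $r,c\ge0$.*

*(a) An optimal wall exists. Every optimal wall consists of $n+1$ pure resistances alternating with $n$ pure capacities, where $1\le n<\sqrt\sigma+2$, and is symmetric about its middle.*

*(b) Its resistances are proportional to $\ell_0,\ell_2,\dots,\ell_{2n}$ and its capacities to $\ell_1,\ell_3,\dots,\ell_{2n-1}$. Here $\ell_0=\ell_{2n}=b$ and $\ell_k=b/z_k$ for $0<k<2n$, where $(z_k)$ solves (5.4) with $z_0=z_{2n}=\frac12$. Moreover,*

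$$\ell_0>\ell_1>\dots>\ell_n,\qquad\Big(\sum_{k\text{ even}}\ell_k\Big)\Big(\sum_{k\text{ odd}}\ell_k\Big)=\sigma .$$

*(c) The least decrement factor satisfies (5.2), with an absolute constant $K$ and with $\kappa$ given by (5.1). As $\sigma\to\infty$, we have $n\sim\sqrt\sigma/\ell_*$.*

A homogeneous wall has decrement factor asymptotic to $2\sqrt\sigma\,e^{-\sqrt{\sigma/2}}$. So layering can raise the exponent from $1/\sqrt2\approx0.7071$ to $\kappa$, and no choice of materials can raise it further.

For each admissible $n$, part (b) leaves two unknowns, $b$ and $z_1$, subject to two algebraic equations. We have not determined the exact values of $\sigma$ at which the best $n$ changes, or proved uniqueness of the optimal wall. For three or more materials, Theorem 2 does not determine the order of the layers within a period.
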